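# A SIXTH-ROOT LAW FOR DOUBLY-SMOOTHED MAXIMUM LIKELIHOOD

Claude

*Autonomous unpublished manuscript*

*Abstract:* A comparison of score spaces suggests that the doubly-smoothed maximum likelihood estimator is fully efficient in rich nonparametric models. We ask how fast it actually converges. Our main model is the class of decreasing densities on $[0,1]$, where the true density is positive and has a continuous negative derivative. With a normal kernel of any fixed bandwidth, the estimator turns out to be essentially a method of moments. Its number of jumps, divided by $n^{1/6}$, has a limit law free of the bandwidth, and the jumps follow the arcsine distribution. The $L_1$ error has exact order $n^{-1/6}$, the square root of the Grenander rate, and the Kolmogorov error has exact order $n^{-1/3}$. Root-$n$ consistency in Kolmogorov distance fails for every bandwidth of larger order than $n^{-5/24}$, whereas a Laplace kernel of any fixed bandwidth estimates the distribution function efficiently. A fixed normal kernel also loses root-$n$ consistency in the normal mixture model, when the data are normal and the component variance is small enough.

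*Key words and phrases:* Arcsine law, efficiency, Grenander estimator, method of moments, normal mixture, NPMLE.

## 1. Introduction

Smoothing the data and the model with the same kernel repairs maximum likelihood without asking the bandwidth to shrink. Let $F_n$ be the empirical distribution of an IID sample, and let $K_h$ be a kernel with bandwidth $h$. Write $f_n^*=K_h*F_n$ and $m^*=K_h*M$. The *doubly-smoothed maximum likelihood estimator* (DS-MLE) is the member $\hat M_n$ of the model that maximizes
$$l^*(M)=\int f_n^*(t)\log m^*(t)\,dt,$$
or equivalently minimizes $KL(f_n^*,m^*)$. Basu and Lindsay (1994) developed its parametric theory. Seo and Lindsay (2013) proved that it converges weakly to the truth in an arbitrary model, given mild kernel conditions and finite smoothed entropy.

Seo and Lindsay also considered *essentially nonparametric* models, whose scores span all mean zero $L_2$ functions. They argued that the DS-MLE is fully efficient whenever the smoothed scores span the same space. That argument concerns the available estimating functions. It leaves open what the maximizer of $l^*$ looks like, and how fast it converges.

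We answer this question for decreasing densities. The answer is neither the efficient rate nor the logarithmic rate that normal deconvolution might suggest. With a normal kernel, the DS-MLE fits about as many sample moments as the model allows. How many it allows is decided by the observations within distance of order $n^{-1/3}$ of the two endpoints, and these observations then fix the resolution of the estimator everywhere.

To our knowledge, no exact rate has been published for a nonparametric DS-MLE. Goldfeld et al. (2020) give parametric rates for the smoothed empirical distribution, but in smoothed distances. Eggermont and LaRiccia (2000) estimate monotone densities by smoothing the data alone. Matsuda and Wong (2026) show that the Wasserstein projection onto decreasing densities is a step function, and leave convergence of the density open. For smoothness classes, fixed kernels can give nearly optimal minimum distance estimators (Gerber et al. (2023)) and, with tuned regularization, optimal regression estimators (Lin and Reimherr (2025)). Under a shape constraint we find a different picture.

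Section 2 introduces two examples, and Section 3 relates the DS-MLE to moments. Section 4 gives the limit law of its number of jumps. Section 5 gives its exact rates and the smoothness at which it becomes uniformly efficient. Section 6 shows that full efficiency also fails in the normal mixture model, for which it was first argued. Section 7 treats the choice of bandwidth and kernel, and Section 8 contains further discussion.

## 2. Examples

We use the same symbol for a distribution and its distribution function, and write $\phi_h$ for the $N(0,h^2)$ density.

**Example 1** (Decreasing densities). Let $U_y$ be uniform on $[0,y]$, with $U_0$ the point mass at zero. Let $\mathcal D$ consist of the mixtures $\int U_y\,dQ(y)$, where $Q$ is a distribution on $[0,1]$. This is the weak closure of the class of nonincreasing densities on $[0,1]$. We assume the following of the true distribution $F$.

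(B1) Strict monotonicity: $F$ has a density $f\in C^1[0,1]$, with $f(1)>0$ and $f'<0$ on $[0,1]$.

The ordinary MLE is Grenander's estimator. Its $L_1$ error is $O_P(n^{-1/3})$ (Birgé (1989)), and its distribution function is uniformly within $o_P(n^{-1/2})$ of $F_n$ (Kiefer and Wolfowitz (1976)).

This model is essentially nonparametric. Each Lipschitz $\xi$ with $\int\xi=0$ gives a two-sided path $f+\epsilon\xi$, and the scores $\xi/f$ are dense among mean zero functions. The smoothed scores are their images under the operator that Seo and Lindsay call Pearson's kernel. That operator is bounded and self-adjoint, and it fixes constants. It is injective if the Fourier transform of $K_h$ has no zeros. The smoothed scores are therefore dense for both the normal and the Laplace kernel.

**Example 2** (Normal mixtures). The model consists of the densities $\phi_\sigma*Q$, with $\sigma<1$ known and $Q$ any distribution on $\mathbb R$. We take standard normal data, so the true mixing distribution is $Q_0=N(0,1-\sigma^2)$. It has a positive continuous density, so the score argument of Seo and Lindsay (2013, Sec. 7) applies. The ordinary nonparametric MLE converges in Hellinger distance at rate $n^{-1/2}$, up to a logarithmic factor (Zhang (2009)).

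## 3. Description of the DS-MLE by Moments

Consider Example 1 with kernel $\phi_h$ and data in $(0,1]$. The criterion $l^*$ is continuous and strictly concave on the compact set $\mathcal D$. It therefore has a unique maximizer $\hat M_n=\int U_y\,d\hat Q(y)$. Put
$$R=\phi_h*\left(f_n^*/\hat m^*-1\right).\tag{3.1}$$
The ratio grows at most exponentially, so $R$ is entire. It is not identically zero, because $\int R\,dF_n=\int(f_n^*-\hat m^*)^2/\hat m^*>0$.

As for ordinary mixture likelihoods (Lindsay (1983)), the derivative of $l^*$ towards $U_y$ is nonpositive and has $\hat Q$-mean zero. This derivative is $\int R\,dU_y$. Hence $\int_0^yR\le0$ on $[0,1]$, with equality at zero and on the support of $\hat Q$, and this support must be finite. Thus $\hat M_n$ consists of a step density $\hat f_n$ and possibly an atom at zero.

Let $N_n$ be the number of jumps of $\hat f_n$ in $(0,1)$. The function $R$ vanishes at every jump. By Rolle's theorem it also vanishes before the first jump and between consecutive jumps. So *$R$ has at least $2N_n$ distinct zeros in $(0,1)$*.

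Following the idea of Lindsay (1989) of fitting a mixture to estimated moments, define the *moment order*
$$\kappa_n=\max\{k:\ \text{some }M\in\mathcal D\text{ has the same moments of order less than }k\text{ as }F_n\}.$$
It is finite because $\mathcal D$ is compact and $F_n\notin\mathcal D$. Norms of polynomials are taken on $[0,1]$.

**Theorem 1.** *Let $k=\max(2N_n,\kappa_n)$ and suppose $h^2k\ge1$. There is an absolute constant $C$ such that every polynomial $P$ of degree $j\le k$ satisfies*
$$\Big|\int P\,d(\hat M_n-F_n)\Big|\le C^k(h^2k)^{-(k-j)/2}\|P\|_\infty.$$

**Proof.** See the Appendix, which also contains the proofs of the later theorems.

Comparisons between moments and normal-smoothed divergences are well known (Wu and Yang (2020); Katsevich and Bandeira (2023)). The further point here is that a DS-MLE with many jumps is forced to fit many moments. The bound becomes very small under the following condition, which covers every fixed bandwidth.

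(B2) Normal smoothing: The kernel is $\phi_h$, where $h=h_n$ is nonrandom and $n^{1/12}h_n\to\infty$.

## 4. Number of Jumps of $\hat f_n$

Let $\mathcal C_k$ be the set of nonzero polynomials of degree at most $k$ that vanish at zero and are nonnegative on $[0,1]$. With $e_n=F_n-F$, define
$$J(P)=\int P'\,dF=\int_0^1P|f'|+f(1)P(1),\qquad \Lambda_n(k)=\sup_{P\in\mathcal C_k}\frac{\int_0^1P''e_n}{J(P)}.$$
Integration by parts gives $\int P'\,dF_n=J(P)-\int P''e_n$.

**Lemma 1.** *Under* (B1), *$\kappa_n\ge k$ if and only if $\Lambda_n(k)\le1$.*

**Proof.** Since $\int P'\,dU_y=P(y)/y$, we have $\int P'\,dM\ge0$ for all $P\in\mathcal C_k$ and $M\in\mathcal D$. So $\kappa_n\ge k$ implies $\Lambda_n(k)\le1$. If $\kappa_n<k$, a separating hyperplane gives a polynomial $p$ of degree less than $k$ with $\int p\,dF_n<0\le\int p\,dM$ for all $M\in\mathcal D$. Then $\int_0^xp$ lies in $\mathcal C_k$, and $\Lambda_n(k)>1$. ∎

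A polynomial of degree $k$ resolves distances of order $1/k$ in the interior, but of order $1/k^2$ at the endpoints. The data cease to look monotone at scale $n^{-1/3}$. Equating $k^{-2}$ with $n^{-1/3}$ suggests the order $n^{1/6}$.

To describe the limit, let $\mathcal P$ be the class of entire functions $p$ such that
$$p(0)=0,\qquad p\ge0\text{ on }[0,\infty),\qquad\int_0^\infty p=1,\qquad\sup_{z\in\mathbb C}|p(z)|e^{-2\sqrt{|z|}}<\infty.$$
For independent standard Brownian motions $W_0$ and $W_1$, set
$$\Lambda^{(i)}=\sup_{p\in\mathcal P}\int_0^\infty p''(u)W_i(u)\,du,\qquad \zeta=\min_{i=0,1}\left\{\frac{|f'(i)|}{\sqrt{f(i)}\,\Lambda^{(i)}}\right\}^{1/3}.$$

**Lemma 2.** *Almost surely $0<\Lambda^{(i)}<\infty$. Under* (B1), *$\Lambda_n(\lfloor\tau n^{1/6}\rfloor)\xrightarrow{d}(\tau/\zeta)^3$ for every $\tau>0$.*

**Proof.** See the Appendix.

**Theorem 2.** *Under* (B1) *and* (B2), *$2N_n/\kappa_n\to1$ in probability, and*
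$$n^{-1/6}N_n\xrightarrow{d}\zeta/2.$$

The limit does not involve the bandwidth, and it involves $f$ only through its values and slopes at the endpoints.

## 5. Nonparametric Efficiency for Decreasing Densities

Put $w(x)=x(1-x)$. Write $Y_n\asymp_Pa_n$ if $Y_n/a_n$ and $a_n/Y_n$ are both $O_P(1)$. For $\beta=r+\alpha$, with $r$ an integer and $0<\alpha\le1$, let $\mathcal H_\beta$ be the unit Hölder ball on $[0,1]$. Its members have derivatives of orders $0,\dots,r$ bounded by one, and the last of these is $\alpha$-Hölder with constant one.

**Theorem 3.** *Assume* (B1) *and* (B2).

(i) *The empirical distribution of the jump points of $\hat f_n$ converges weakly, in probability, to the arcsine law with density $1/(\pi\sqrt w)$.*

(ii) *$N_n\int|\hat f_n-f|\to(\pi/4)\int\sqrt w\,|f'|$ in probability. Hence*
$$n^{1/6}\int_0^1|\hat f_n-f|\xrightarrow{d}\frac{\pi}{2\zeta}\int_0^1\sqrt w\,|f'|.$$

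(iii) *$\sup_x|\hat M_n(x)-F(x)|\asymp_Pn^{-1/3}$. For almost every fixed $x\in(0,1)$, the sequence $\sqrt n\{\hat M_n(x)-F(x)\}$ is not tight.*

(iv) *For each $g\in C^2[0,1]$, $\int g\,d(\hat M_n-F_n)=o_P(n^{-1/2})$. For each $\beta>1$,*
$$\sup_{g\in\mathcal H_\beta}\Big|\int g\,d(\hat M_n-F_n)\Big|\asymp_Pn^{-(\beta+1)/6}.$$

The conclusion of the score argument is thus correct for twice continuously differentiable functions, and it holds uniformly over $\mathcal H_\beta$ exactly when $\beta>2$. For the indicator of $[0,x]$, with almost any $x$, even the rate is lost.

Part (i) reflects the fact that $N_n$ support points are fitting nearly $2N_n$ moments. They are therefore distributed like the nodes of a Gaussian quadrature, whatever the shape of $f$.

## 6. Nonparametric Efficiency for Normal Mixtures

Example 2 has no endpoints, but the sample extremes play a similar role. Let $\Phi$ be the standard normal distribution.

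**Theorem 4.** *For each fixed $h>0$ there is a constant $C_h$ with the following property. In Example 2, with kernel $\phi_h$ and any fixed $0<\sigma<1/(2C_h)$,*
$$\Pr\Big(\sup_x|\hat M_n(x)-\Phi(x)|\ge n^{-C_h\sigma}\Big)\to1.$$
*Moreover, there is a bounded continuous $g$ for which $\sqrt n\int g\,d(\hat M_n-\Phi)$ is not tight.*

The exponent can thus be arbitrarily close to zero. The proof counts support points by Jensen's formula, as in Polyanskiy and Wu (2020), and then uses the trigonometric moment argument of Ma, Wu, and Yang (2024). The new step is a count that is uniform in $\sigma$. It is possible because the kernel, rather than the component density, controls the growth of the gradient function.

## 7. Choice of Tuning Parameter and Kernel

We return to Example 1 and consider two possible remedies.

### 7.1. Smaller bandwidths

**Theorem 5.** *Assume* (B1) *and use the kernel $\phi_h$, with $h=h_n$ nonrandom. If $n^{-1/4}\le h=O(n^{-1/12})$, then*
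$$\frac{h^{4/3}n^{-2/9}}{\sup_x|\hat M_n(x)-F(x)|}=O_P(1).$$
*For every sequence with $n^{5/24}h_n\to\infty$, we have $\sqrt n\sup_x|\hat M_n(x)-F(x)|\to\infty$ in probability.*

Since $5/24>1/5$, even the usual bandwidth for density estimation is too large.

### 7.2. A rougher kernel

**Theorem 6.** *Assume* (B1) *and use $K_h(u)=e^{-|u|/h}/(2h)$, with any fixed $h>0$. Then*
$$\sup_x|\hat M_n(x)-F_n(x)|=o_P(n^{-1/2}).$$

With this kernel the DS-MLE has the Kiefer–Wolfowitz property, and so it estimates $F$ efficiently.

## 8. Discussion

The normal and Laplace kernels both give complete smoothed score spaces in Example 1, so completeness cannot decide efficiency. The estimator lies on the boundary of the model, where the score equations in most directions are replaced by inequalities. With a normal kernel the gradient function is analytic, and a lack of fit at one endpoint limits the fit everywhere. In this example the choice of kernel changes the rate, while the choice among fixed normal bandwidths does not even change the limit law.

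Theorems 4 and 5 are lower bounds only. We have not shown that $n^{-5/24}$ is the exact bandwidth threshold. Nor have we found the exact exponent for normal mixtures, or decided what happens there when $\sigma$ is not small.

## Appendix: Proofs

### A.1. Standard facts

We use the following results. See DeVore and Lorentz (1993) for (F1) and (F2), Ditzian and Totik (1987, Ch. 8) for the weighted inequality in (F1), Gopengauz (1967) for (F3), and Janson (1997, Ch. 5) for (F4).

(F1) A polynomial $P$ of degree at most $k$, where $k\ge1$, satisfies
$$\|P\|_\infty\le Ck^2\|P\|_1,\qquad\|P'\|_\infty\le2k^2\|P\|_\infty,\qquad\int_0^1(1+k^2w)|P''|\le Ck^4\|P\|_1.$$
Also $|P(z)|\le e^{2k\sqrt{|z|}}\|P\|_\infty$ on $\mathbb C$, so its absolute coefficients sum to at most $C^k\|P\|_\infty$.

(F2) (Favard, Akhiezer and Krein.) There is an odd function $b_k$ on the circle, with $\|b_k\|_1=\pi/(2k)$, such that every $2\pi$-periodic $G$ of bounded variation satisfies, almost everywhere,
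$$G(\theta)=\int b_k(\theta-u)\,dG(u)+\sum_{|j|<k}\lambda_jG_je^{ij\theta}.$$
Here $G_j$ are the Fourier coefficients, $\lambda_0=1$, and $\lambda_j=\frac{j\pi}{2k}\cot\frac{j\pi}{2k}\in[0,1]$. It follows that $k\|b_k*\psi\|_1\to0$ for each fixed $\psi\in L_1$, since this holds for trigonometric polynomials and extends by density.

(F3) For $S\in C^r[0,1]$ and $k\ge k_0(r)$, some polynomial $S_k$ of degree at most $k$ satisfies $\|(S-S_k)^{(i)}\|_\infty\le C_rk^{i-r}\omega(S^{(r)},1/k)$ for $0\le i\le r$. Here $\omega$ is the modulus of continuity.

(F4) For $Z\sim N(0,1)$, the monic Hermite polynomials satisfy $E\,\mathrm{He}_j(Z)^4\le9^j(j!)^2$.

### A.2. Proof of Theorem 1

For a distribution $M$ on $[0,1]$, put $r=f_n^*/m^*-1$, $\chi^2=\int r^2m^*$ and $R_M=\phi_h*r$. Then $\chi^2=\int R_M\,d(F_n-M)$.

For $x\in[0,1]$, both $m^*(t)/\phi_h(t-x)$ and its reciprocal are at most $\gamma(t-x)$, where $\gamma(u)=\exp\{(|u|+1/2)/h^2\}$. By (F4) and $h^{-2}\le k$,
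$$E\{\mathrm{He}_i(Z)^2\gamma(hZ)\}\le C^ki!,\qquad i\le k.\tag{A.1}$$
Differentiating $\phi_h$ and applying the Cauchy–Schwarz inequality gives
$$\sup_{[0,1]}|R_M^{(k)}|\le\chi\,C^kh^{-k}\sqrt{k!}.$$

If $k=\kappa_n$, let $M\in\mathcal D$ match the moments of order less than $k$, and subtract from $R_M$ its Taylor polynomial of degree $k-1$. If $k=2N_n$, let $M=\hat M_n$, and interpolate $R_M$ at $k$ of its zeros. In either case $\chi^2\le2\sup_{[0,1]}|R_M^{(k)}|/k!$, so $\chi\le C^k(h^2k)^{-k/2}$. Since $\hat M_n$ minimizes the divergence,
$$\int\big(\sqrt{f_n^*}-\sqrt{\hat m^*}\big)^2\le KL(f_n^*,\hat m^*)\le KL(f_n^*,m^*)\le\chi^2.$$

Now $\int x^i\,d(F_n-\hat M_n)=\int h^i\mathrm{He}_i(t/h)(f_n^*-\hat m^*)\,dt$. By Cauchy–Schwarz and (A.1), its absolute value is at most $C^kh^i\sqrt{i!}\,\chi$, and hence at most $C^k(h^2k)^{-(k-i)/2}$. The coefficient bound in (F1) finishes the proof. ∎

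We record a consequence. Assume (B2), fix $c,\epsilon>0$, and let $K=\max(2N_n,\kappa_n)$. For all large $n$,
$$K\ge cn^{1/6},\quad\deg P\le(1-\epsilon)K\quad\Longrightarrow\quad\Big|\int P\,d(\hat M_n-F_n)\Big|\le n^{-3}\|P\|_\infty.\tag{A.2}$$

### A.3. Proof of Lemma 2

*Step 1: Compactness.* For $P\in\mathcal C_k$, put $p^0(u)=P(u/k^2)$ and $p^1(u)=P(1-u/k^2)$. Suppose $P_k\in\mathcal C_k$ and $k^2J(P_k)$ is bounded. By (F1),
$$|p_k^i(z)|\le Ce^{2\sqrt{|z|}},\qquad\int_0^{k^2/2}(1+u)|(p_k^i)''|\,du\le C.\tag{A.3}$$
Also $p_k^0(0)=0$ and $p_k^1(0)=O(k^{-2})$. Along a subsequence, each $p_k^i$ converges locally uniformly on $\mathbb C$ to a nonnegative multiple $p^i$ of a member of $\mathcal P$. Fatou's lemma gives
$$\sum_i|f'(i)|\int_0^\infty p^i\le\liminf k^2J(P_k).\tag{A.4}$$
By (A.3), $\int_0^{k^2/2}(p_k^i)''z\to\int_0^\infty(p^i)''z$ for every continuous $z$ with $z(u)=o(u)$ at infinity.

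*Step 2: Approximation.* Given $p\in\mathcal P$, let $g(v)=p(v^2)/v^2$. This entire function has exponential type at most two, and it is even, nonnegative and integrable on $\mathbb R$. By the Paley–Wiener theorem, its continuous Fourier transform vanishes outside $(-2,2)$. With $l=k-1$, it follows that
$$\sum_{j\in\mathbb Z}g\{l(\theta+j\pi)\}=B(\sin^2\theta)\quad\text{a.e.},$$
for a polynomial $B$ of degree at most $k-2$. Then $P_k=l^2wB$ lies in $\mathcal C_k$ and vanishes at one, and
$$l^2\int_0^1P_k=\frac{l^4}8\int_{\mathbb R}|\sin2\theta|^3g(l\theta)\,d\theta\le\int_{\mathbb R}|v|^3g(v)\,dv=1.$$

The term $j=0$ shows that $\liminf P_k(u/k^2)\ge p(u)$. By Scheffé's argument, $P_k(u/k^2)1\{u\le k^2\}\to p$ in $L_1(0,\infty)$. Thus $k^2J(P_k)\to|f'(0)|$, and the limits in Step 1 are $(p,0)$. Similarly, the polynomials $P_k(1-x)$ give $|f'(1)|$ and $(0,p)$.

*Step 3: The limit is finite and positive.* By Step 2 and (A.3), $\int(1+u)|p''|\le C$ uniformly on $\mathcal P$. Hence $\Lambda^{(i)}<\infty$. The variables $\int p''W=-\int p'\,dW$ are centered Gaussian, with covariances $\int p'q'$.

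Let $\psi(v)=\{\sin(v/4)/v\}^8$ and $p_j(v^2)=v^2\{\psi(v-j)+\psi(v+j)\}$. Each $p_j$ is a positive multiple of a member of $\mathcal P$. We have $p_j'\to0$ locally uniformly, while $\|p_j'\|_2\ge p_j(j^2)/j\ge j\psi(0)$. The normalized derivatives therefore tend weakly to zero, and we can choose any number of them to be as nearly orthogonal as we wish. So for each $\epsilon>0$ there is a finite $\mathcal P_\epsilon\subset\mathcal P$ with
$$\Pr\Big(\max_{p\in\mathcal P_\epsilon}\int p''W>0\Big)>1-\epsilon.\tag{A.5}$$
Hence $\Lambda^{(i)}>0$ almost surely.

*Step 4: Convergence.* Let $k=\lfloor\tau n^{1/6}\rfloor$. Define $Z_n^0(u)=k^4e_n(u/k^2)$ and $Z_n^1(u)=k^4e_n(1-u/k^2)$ for $u\le k^2/2$, and set both to zero beyond that point. Then $\Lambda_n(k)=\Psi_k(Z_n^0,Z_n^1)$, where
$$\Psi_k(z^0,z^1)=\sup\Big\{\sum_i\int_0^{k^2/2}(p^i)''z^i:\ P\in\mathcal C_k,\ k^2J(P)=1\Big\}.$$
By (A.3), the $\Psi_k$ are uniformly Lipschitz in the norm $\sup_u|z(u)|/(1+u)$.

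Suppose each $z^i$ is continuous and $o(u)$, and that $s_i=\sup_{\mathcal P}\int p''z^i$ is positive. Step 1 and (A.4), applied to near maximizers, give $\limsup\Psi_k\le\max_is_i/|f'(i)|$. Step 2 gives the matching lower bound.

The local empirical processes $Z_n^i$ converge jointly in distribution, on compact intervals, to $\tau^3\sqrt{f(i)}\,W_i$. Doob's inequality for the martingale $e_n/(1-F)$, and for its reflected version, gives $E\sup_{u\le v}Z_n^i(u)^2\le Cv$. Summing over dyadic blocks gives $E\sup_{u\ge v}\{Z_n^i(u)/u\}^2\le C/v$. The convergence therefore holds in the weighted norm. The extended continuous mapping theorem (van der Vaart and Wellner (1996, Thm. 1.11.1)) completes the proof. ∎

### A.4. Proof of Theorem 2

Lemmas 1 and 2 give $n^{-1/6}\kappa_n\xrightarrow{d}\zeta$. Fix $0<\epsilon<1$ and $\tau>0$ with $\Pr(\zeta=\tau)=0$, and let $k=\lfloor\tau n^{1/6}\rfloor$. The event $E_n=\{|\Lambda_n(k)-1|\le1/n\}$ has probability tending to zero. By (F1), $\|P'\|_\infty\le Ck^4J(P)$ on $\mathcal C_k$.

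Suppose $\kappa_n<k$ and $2N_n\ge(1+\epsilon)k$. Since $\int P'\,d\hat M_n\ge0$, (A.2) gives $\int P'\,dF_n\ge-J(P)/n$ on $\mathcal C_k$. Thus $1<\Lambda_n(k)\le1+1/n$, and $E_n$ occurs.

Suppose instead that $\kappa_n\ge k$ and $2N_n\le(1-\epsilon)k$. Let $y_i$ be the jump points and take $P=x^2(1-x)\prod_i(x-y_i)^2$. Then $P\in\mathcal C_k$ and $\int P'\,d\hat M_n=0$. By (A.2), $\int P'\,dF_n\le J(P)/n$. Thus $1-1/n\le\Lambda_n(k)\le1$, and again $E_n$ occurs.

Both possibilities have vanishing probability. Apply this on a fine finite grid of values of $\tau$ whose range contains $\zeta$ with high probability. This gives $2N_n/\kappa_n\to1$. ∎

### A.5. Proof of Theorem 3

Let $\nu=\lfloor\eta n^{1/6}\rfloor$ and $\delta=\nu^{-2}$. By Theorem 2, it suffices to work on the event $\kappa_n\ge4\nu$ for each small fixed $\eta>0$. We substitute $x=x(\theta)=\sin^2(\theta/2)$, for which $|x'|=\sqrt w$.

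*Step 1: The origin.* Jackson's kernel $A(\theta)=[\sin(\nu\theta/2)/\{\nu\sin(\theta/2)\}]^4$ is a polynomial in $x$ of degree $2\nu-2$. It is at most $\min(1,\delta^2/x^2)$, and it is bounded away from zero for $x\le\delta$. By (A.2) and Markov's inequality,
$$\hat M_n(\delta)\le C\int A\,dF_n+Cn^{-3}=O_P(\delta).$$
Let $\tilde F$ equal $\hat M_n$ on $[\delta,1]$ and be linear on $[0,\delta]$, with $\tilde F(0)=0$. Its density $\tilde f$ is nonincreasing and uniformly $O_P(1)$. Its total variation distance from $\hat M_n$ is $O_P(\delta)$.

*Step 2: An upper bound in $L_1$.* Fix a polynomial $\rho\ge0$ on $[0,1]$, and let $k=\lfloor(1-\epsilon)\kappa_n\rfloor$. Put $a=(\rho\sqrt w)\circ x$ and $G=a\cdot\{(\tilde f-f)\circ x\}$. Then
$$\|G\|_1=2\int_0^1\rho|\tilde f-f|,\qquad\pi G_j=\int\rho(x)T_{|j|}(1-2x)\,d(\tilde F-F),$$
where $T_j$ is the Chebyshev polynomial.

Split $\tilde F-F$ as $(\tilde F-\hat M_n)+(\hat M_n-F_n)+e_n$. For $|j|<k$, Step 1, (A.2) and integration by parts bound the three contributions by $O_P(\delta)$, $O(n^{-3})$ and $Ck\|e_n\|_\infty$. So $\max_{|j|<k}|G_j|=O_P(k^{-2})$. By Parseval's identity, the sum in (F2) has $L_1$ norm $O_P(k^{-3/2})$.

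Next,
$$dG=a\,d(\tilde f\circ x)-a\,(f\circ x)'\,d\theta+a'\cdot\{(\tilde f-f)\circ x\}\,d\theta.$$
Each term has total variation $O_P(1)$. Taking $\rho=1$ in (F2) therefore gives $\int|\tilde f-f|=O_P(1/k)$.

For general $\rho$, this and the boundedness of $\tilde f$ show that the third term has variation $o_P(1)$. They also show that the first has variation
$$2\int(\rho\sqrt w)'\tilde f=2\int\rho\sqrt w\,|f'|+o_P(1).$$
The second term has a fixed density, so its convolution with $b_k$ has norm $o_P(1/k)$. Hence
$$k\int\rho|\tilde f-f|\le\frac\pi2\int\rho\sqrt w\,|f'|+o_P(1).$$
Let $\epsilon\downarrow0$, use Theorem 2, and approximate an indicator from above by polynomials. For every interval $I\subset[0,1]$ we obtain
$$N_n\int_I|\hat f_n-f|\le\frac\pi4\int_I\sqrt w\,|f'|+o_P(1).\tag{A.6}$$

*Step 3: Parts* (i) *and* (ii). Let $I$ contain $N_I$ jumps in its interior, and put $c_I=\min_I|f'|$. A constant has $L_1$ distance at least $c_Il^2/4$ from $f$ on any subinterval of length $l$. By Cauchy–Schwarz,
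$$\int_I|\hat f_n-f|\ge\frac{c_I|I|^2}{4(N_I+1)}.\tag{A.7}$$
With (A.6), this gives
$$\frac{N_I}{N_n}\ge\frac{c_I|I|^2}{\pi\int_I\sqrt w\,|f'|}-o_P(1).$$
Summing over fine partitions, the proportion of jumps in any interval is asymptotically at least its arcsine probability. Both measures have mass one, which proves (i).

Now insert (i) into (A.7) and sum over fine partitions. This gives the lower bound that matches (A.6), and proves (ii).

*Step 4: Part* (iii). Between jumps, $(\hat M_n-F)''=|f'|\ge c$. Hence, for $y>0$,
$$\mathrm{Leb}\{x\in[0,1]:|\hat M_n(x)-F(x)|\le y\}\le C(N_n+1)\sqrt y.$$
This gives the lower bound on the supremum. Taking $y=n^{-2/5}$ shows that $\int_0^1\Pr(|\hat M_n(x)-F(x)|\le n^{-2/5})\,dx\to0$. Along a subsequence the integrand tends to zero almost everywhere, which proves the assertion about fixed $x$.

For the upper bound, let $H=(\tilde F-F)\circ x$. Since $x'\,d(\tilde f\circ x)\le0$, there is a $B=O_P(1)$ such that $H''\le B$ as a measure, and $|H|\le B\,w\circ x$. Let $H^o$ be the odd periodic function equal to $H$ on $[0,\pi]$. Let $\bar A=A/\int A$, whose second moment on $[-\pi,\pi]$ is $O(\delta)$.

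Fix $\theta_0\in[0,\pi]$. On $[0,\pi]$ we can write $\bar A(\theta_0-\theta)-\bar A(\theta_0+\theta)=\sqrt w\,q(x)$, where $q$ is a polynomial of degree less than $2\nu$ and $\|q\|_1\le1$. The splitting in Step 2, with (A.2) applied to $\int_0^xq$, gives
$$(\bar A*H^o)(\theta_0)=\int_0^1q\,(\tilde F-F)\,dx=O_P(\delta),$$
uniformly in $\theta_0$. Also $|H-H^o|(\theta)\le B\,\mathrm{dist}(\theta,\theta_0)^2$ on the circle. As $H$ is even, $\|\bar A*H\|_\infty=O_P(\delta)$.

The inequality $H''\le B$ gives $H\ge\bar A*H-CB\delta\ge-O_P(\delta)$. It also gives
$$H(\theta)\le2H(\theta+u)-H(\theta+2u)+Bu^2.$$
Integrating this against $\bar A(u)$ yields $H\le O_P(\delta)$, which proves (iii).

*Step 5: Part* (iv). Step 1 and integration by parts show that, uniformly in $T\in C^2[0,1]$,
$$\Big|\int T'\,d(\hat M_n-F_n)\Big|\le O_P(1)\big(\|T\|_\infty+\delta\|T'\|_\infty+n^{-1/2}\|T''\|_\infty\big).$$
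Take $S=\int_0^xg$ and $T=S-S_\nu$ from (F3), and apply (A.2) to $S_\nu'$. The resulting bound is $o_P(\nu^{-3})$ for $g\in C^2$, and $O_P(\nu^{-\beta-1})$ uniformly on $\mathcal H_\beta$.

For the lower bound, divide $[0,1]$ into cells of length $l=1/(2N_n+2)$. At least half have no jump in their interior. Inside each of these, place a rescaled copy of a fixed smooth nonnegative bump, of height $cl^{\beta+1}$. Call the sum $T$. For small $c$ we have $T'\in\mathcal H_\beta$, and
$$\int T'\,d\hat M_n=0,\qquad\int T'\,dF\ge c'l^{\beta+1},\qquad\Big|\int T'\,de_n\Big|\le Cl^{\beta-1}\|e_n\|_\infty=o_P(l^{\beta+1}).$$
Theorem 2 completes the proof. ∎

### A.6. Proof of Theorem 4

Assume $\sigma\le1/2$, and put $s^2=\sigma^2+h^2$. A maximizer $\hat Q$ exists by vague compactness and upper semicontinuity, and $\hat m^*=\phi_s*\hat Q$. Since $s>h$, the ratio $f_n^*/\hat m^*$ is bounded.

Let $G=\phi_s*(f_n^*/\hat m^*)$. Optimality gives $G\le1$ on $\mathbb R$, with equality on the support of $\hat Q$. The function $G$ is entire, and $|G(y+iv)|\le e^{v^2/(2s^2)}$.

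Write $S(\lambda)=\int e^{\lambda x}dF_n$. Completing the square in $e^{\lambda t}\phi_s(t-y)$ gives
$$e^{-\sigma^2\lambda^2/2}S(\lambda)=\int e^{\lambda y}G(y+s^2\lambda)\,d\hat Q(y).\tag{A.8}$$
At a support point $y$ we have $G(y)=1$ and $G'(y)=0$. So $\phi_s(t-y)f_n^*(t)/\hat m^*(t)$ is a density with mean $y$. These densities average to $f_n^*$ under $\hat Q$, and Jensen's inequality gives
$$\int e^{\lambda y}d\hat Q\le S(\lambda)e^{h^2\lambda^2/2},\qquad\int y^2d\hat Q=O_P(1).\tag{A.9}$$

*Step 1: Counting support points.* Let $a=\sqrt{2\log n}$. We have $\max_iX_i=a\{1+o_P(1)\}$ and $ES(a)=n$. For $c\ge1$,
$$n^{-1}e^{ca\max X_i}\le S(ca)\le e^{(c-1)a\max X_i}S(a).$$
Thus $S(ca)=n^{2c-1+o_P(1)}$, the frozen phase of the random energy model (Derrida (1981)).

Put $B=3+5h^2$ and $I_c=\int_{|y|\le Ba}e^{cay}d\hat Q$. Applying (A.9) at $\lambda=\pm a$ and at $\lambda=3a$ shows that, with probability tending to one,
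$$\hat Q(|y|>Ba)\le1/n,\qquad\int_{|y|>Ba}e^{2ay}d\hat Q\le2.$$

Suppose $G\ge1/2$ on $[-Ba,(B+3s^2)a]$. Then (A.8) gives $I_c\le n^{2c-1-c^2\sigma^2+o_P(1)}$ for $c=1,3$. Hence $I_2\le\sqrt{I_1I_3}\le n^{3-5\sigma^2+o_P(1)}$. But (A.8) and $G\le1$ give $I_2+2\ge n^{3-4\sigma^2+o_P(1)}$.

So, with probability tending to one, $G(y_0)<1/2$ at some $y_0$ in that interval. Apply Jensen's formula to $G-1$ on the discs about $y_0$ of radii $\rho=(2B+3s^2)a$ and $2\rho$. The smaller disc contains at most $(\log4+2\rho^2/s^2)/\log2$ zeros. Therefore $\hat Q$ has at most $\nu=\lceil A\log n\rceil$ support points in $[-Ba,Ba]$, where $A\ge1$ depends only on $h$. Set $C_h=17A$.

*Step 2: The lower bound.* Let $\omega=(\sigma\nu)^{-1/2}$. Choose $p(y)=\sum_{j=0}^\nu c_je^{ij\omega y}$, with $\sum|c_j|^2=1$, vanishing at these support points. Then $\int|p|^2d\hat Q\le(\nu+1)/n$. Integration over $[-\pi/\omega,\pi/\omega]$ gives, for large $n$,
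$$\int|p|^2dQ_0\ge e^{-7/\omega^2}=e^{-7\sigma\nu}.$$

The coefficients of $|p|^2$ have modulus at most one. Convolution with $\phi_\sigma$ multiplies the characteristic function at $j\omega$ by at least $e^{-\sigma\nu/2}$, for $|j|\le\nu$. So, with probability tending to one, one of the $2\nu$ nonrandom functions $g=\cos(j\omega x)$ or $\sin(j\omega x)$, $1\le j\le\nu$, satisfies
$$\Big|\int g\,d(\hat M_n-\Phi)\Big|\ge n^{-8A\sigma}.\tag{A.10}$$
Let $D=\sup|\hat M_n-\Phi|$. By (A.9), $|\hat M_n-\Phi|\le\min(D,V/x^2)$ with $V=O_P(1)$. The left side of (A.10) is therefore at most $4\nu\omega\sqrt{DV}$. This proves the first assertion.

*Step 3: A fixed function.* A sum of real numbers with independent random signs is, in absolute value, at least as large as its largest term with probability at least $1/2$. So some nonrandom signed average $g_n$ of the $2\nu$ functions has $\|g_n\|_\infty\le1$ and, for large $n$,
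$$\Pr\Big(\Big|\int g_n\,d(\hat M_n-\Phi)\Big|\ge n^{-9A\sigma}\Big)\ge\frac13.$$
Consider the maps $g\mapsto\sqrt n\int g\,d(\hat M_n-\Phi)$, from $C_b(\mathbb R)$ to random variables under convergence in probability. They are linear and continuous, but not equicontinuous, since $9A\sigma<1/2$. By the Banach–Steinhaus theorem, some $g$ has an orbit that is not tight. ∎

### A.7. Proof of Theorem 5

We may assume $\sup|\hat M_n-F|\le f(1)h/4$, since otherwise the claimed lower bound holds. Every interval of length $h$ in $[0,1]$ then has $\hat M_n$-mass at least $f(1)h/2$. Let $d(t)$ be the distance from $t$ to $[0,1]$. It follows that $f_n^*/\hat m^*\le Ch^{-1}e^{d(t)/h}$, so the function (3.1) satisfies
$$|R(x+iy)|\le Ch^{-1}\exp\{d(x)/h+y^2/(2h^2)\}.\tag{A.11}$$
For a constant $\tau$ to be chosen, let
$$k=\lceil\tau h^{2/3}n^{2/9}\rceil,\qquad L=h\sqrt k,\qquad\delta=L/k^2.$$
Then $k\ge\tau n^{1/18}$, $L=O(1)$ and $n\delta^3\to\tau^{-9/2}$.

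*Step 1: Many jumps force a close fit.* Fix $B\ge2$. For large $n$, (A.11) bounds $|R|$ by $e^{19B^2k}$ on $|z|=4BL$, and by $e^{3k}$ on $[-2L,1]$. Suppose $\hat f_n$ has more than $Ak$ jumps in $[0,L]$. Divide $R$ by the corresponding linear factors and use the maximum principle. On $|z|\le BL$ we get
$$|R|\le2^{-Ak}e^{19B^2k}\le e^{-Bk},$$
provided $A=A(B)$ is large enough.

Identity (A.8) does not use optimality, and it holds here with $\sigma=0$, $\hat Q$ replaced by $\hat M_n$, and $G=1+R$. Splitting its integral at $y=BL$ gives, for $k\le j\le2k$,
$$\Big|\int e^{-jx/L}d(F_n-\hat M_n)\Big|=\Big|\int e^{-jy/L}R(y-Lj/k)\,d\hat M_n(y)\Big|\le2e^{(3-B)k}.$$

Given $p\in\mathcal P$, take $P_k$ from Step 2 of Section A.3, and put
$$T(x)=e^{-kx/L}P_k(1-e^{-x/L}).$$
Then $T\ge0$ and $T(0)=0$, so $\int T'\,d\hat M_n\ge0$. By (F1), $T'$ is a combination of the above exponentials whose absolute coefficients sum to at most $C^k$ for large $n$, with $C$ absolute. For a large absolute $B$, we conclude that
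$$\int T'\,dF_n\ge-e^{-k}.\tag{A.12}$$

*Step 2: The data contradict* (A.12). Let $q_n(u)=T(\delta u)$, so that $q_n\to p$ pointwise. The substitution $v=k^2(1-e^{-u/k^2})$ gives $\int_0^\infty q_n\le k^2\int_0^1P_k\le1+o(1)$. Thus $q_n\to p$ in $L_1$. By (F1), the first two derivatives of $q_n$, and hence of $p$, are uniformly bounded. Integration by parts gives $\|q_n'-p'\|_2^2\le C\|q_n-p\|_1\to0$.

We have $\int T'\,dF=\int T|f'|+f(1)T(1)$, and $T(1)=o(\delta)$. Lindeberg's theorem now gives, jointly for finitely many $p$,
$$\delta^{-1}\int T'\,dF_n\xrightarrow{d}|f'(0)|-\tau^{9/4}\sqrt{f(0)}\int p''W.$$
Use $\mathcal P_\epsilon$ from (A.5) and take $\tau$ large. For large $n$, (A.12) then fails for some $p\in\mathcal P_\epsilon$ with probability at least $1-2\epsilon$.

On this event there are at most $Ak$ jumps in $[0,L]$. So $\hat f_n$ is constant on an interval of length at least $\min(L,1)/(Ak+1)$. Consequently
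$$\sup|\hat M_n-F|\ge c_\tau(L/k)^2\ge c_\tau'h^{4/3}n^{-2/9}.$$

For the last assertion of the theorem, pass to subsequences on which $n^{1/12}h$ is bounded or tends to infinity. In the first case use $\sqrt n\,h^{4/3}n^{-2/9}=(n^{5/24}h)^{4/3}$. In the second use Theorem 3(iii). ∎

### A.8. Proof of Theorem 6

*Step 1: A member of the model that fits well.* Let $b=1/\lceil n^{0.3}\rceil$. By Stute (1982),
$$\Omega=\sup_{|x-y|\le b}|e_n(x)-e_n(y)|=O_P\big(\sqrt{b\log n/n}\big).$$
Let $\psi_i$ be the hat functions on the grid of mesh $b$ in $[0,1]$. Choose $\xi=\sum c_i\psi_i$ so that $\int\psi_i\xi=\int\psi_i\,de_n$ for all $i$. The right sides are at most $\Omega$ in absolute value. The Gram matrix is diagonally dominant, with margin at least $b/6$. So $\|\xi\|_\infty\le6\Omega/b$ and $\|\xi'\|_\infty\le12\Omega/b^2=o_P(1)$. With probability tending to one, $f+\xi$ is the density of some $M\in\mathcal D$.

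The function $V(x)=\int(x-y)_+\,d(F_n-M)(y)$ vanishes on the grid and outside $[0,1]$. Its derivative has mean zero and oscillation at most $7\Omega$ on each cell. Hence $\|V\|_\infty\le7b\Omega=O_P(n^{-0.94})$.

For the Laplace kernel, $K_h-h^2K_h''$ is the point mass at zero. Therefore $f_n^*-m^*=K_h*V''=(K_h*V-V)/h^2$. All smoothed distributions from $[0,1]$ have densities within constant factors of $e^{-|t|/h}$. With $\Delta=f_n^*-\hat m^*$, we obtain
$$\|\Delta\|_2^2\le C\,KL(f_n^*,\hat m^*)\le C\int\frac{(f_n^*-m^*)^2}{m^*}\le C\|V\|_\infty^2.$$

*Step 2: Removing the smoothing.* Let $l=n^{-0.26}$ and $H=\hat M_n-F_n$. Given an interval $I\subset[0,1]$ of length $l$, let $q_I$ be a fixed smooth bump density, rescaled to $I$. Take $\psi=\int_{-\infty}^xq_I$, cut off smoothly on $[1,2]$. Then, uniformly in $I$,
$$\Big|\int q_IH\Big|=\Big|\int(\psi-h^2\psi'')\Delta\Big|\le Cl^{-3/2}\|\Delta\|_2=o_P(n^{-1/2}).$$

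On intervals of length $3l$, $H$ is uniformly within $o_P(n^{-1/2})$ of a continuous concave function. Indeed $\hat M_n$ is concave, $F$ is linear up to $O(l^2)$, and $\sqrt n\,e_n$ is asymptotically equicontinuous. Every such $I$ therefore contains a point where $H=o_P(n^{-1/2})$, uniformly in $I$.

Given $x$, choose such points within distance $l$ on both sides. Near an endpoint, use $H(0)\ge0$ or $H(1)=0$ instead. Concavity gives $H(x)\ge-o_P(n^{-1/2})$. Next choose two such points on one side of $x$, at distances in $[0,l]$ and $[2l,3l]$. Concavity gives $H(x)\le o_P(n^{-1/2})$. Both bounds are uniform in $x$. ∎
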